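# The Cauchy formula for the adjoint variable along quasi-periodic optimal trajectories: three frequencies and four

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cauchy formula of Aseev and Kryazhimskii expresses the adjoint variable of an infinite-horizon control problem by an improper integral along the optimal trajectory. Its known justifications also constrain the neighbouring trajectories. We ask when convergence along the optimal trajectory alone is enough.

We consider problems with discount $(1+t)^{-\sigma}$, $\sigma>1$, and bounded utility, whose optimal motion is eventually quasi-periodic with $n$ rationally independent frequencies. Near this motion the data are $C^\infty$, and the dynamics under the optimal control is integrable to high order and satisfies a twist condition. In this class, convergence always implies the formula if and only if $n\le3$ or $\sigma\ge2$. No Diophantine condition is needed. For $n\ge4$ and $1<\sigma<2$ we construct a problem with entire utility in which the integral converges and the formula is false.

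## Introduction

The maximum principle on an infinite interval [1] has no boundary condition at infinity. Aseev and Kryazhimskii [2] completed it, under a dominating discount, by an explicit Cauchy formula for the adjoint variable. Khlopin [3] allowed the integral in this formula to converge conditionally, and required it to exist for nearby initial states and to depend on them continuously. The later results [4–8] on the formula also make assumptions about neighbouring trajectories. An example in [6] shows that such assumptions cannot be omitted in general.

Conditional convergence arises naturally when the system oscillates, the frequencies depend on the state, and the discount is a power of time, as in [9]. Neighbouring trajectories then separate linearly, and for $\sigma\le2$ the integral converges only through cancellation. In this very situation, resonances can make it diverge on a dense set of initial states. This raises a question: *if the integral converges along a quasi-periodic optimal trajectory, is its value still correct?*

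For smooth, nearly integrable dynamics with twist and rationally independent frequencies (conditions (q) and (t) below), the answer depends on the number of frequencies. With at most three it is yes (Theorem 1), although the payoff need not be differentiable in the initial state. With four or more and $1<\sigma<2$ it can be no (Theorem 2).

The proof uses the fact that a needle variation has to be evaluated only along one sequence of lengths. With three frequencies there are arbitrarily small scales at which at most one resonance is active, and a single resonance is controlled by the Cauchy integral itself. With four, two resonances can be active at every scale.

## 1. Definitions and notation

Gradients, adjoint variables and integer vectors $k$ are written as rows, and $|\cdot|$ is the Euclidean norm. The letters $C,c$ denote positive constants. Consider the problem
$$\dot x=f(t,x,u),\quad x(0)=0\in\mathbb R^m,\quad u\in U(t),\qquad J(u)\triangleq\int_0^\infty g(t,x(t),u(t))\,dt\to\max. \tag{1.1}$$
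The next two conditions are assumed throughout.

**Condition (u).** The map $U$ is locally bounded, has a closed graph, and takes nonempty compact values in a Euclidean space. Controls are its measurable selectors.

**Condition (fg).** The maps $f,g,f_x,g_x$ are measurable in $t$ and continuous in $(x,u)$. On compact sets they have majorants, and Lipschitz constants in $x$, that are integrable in $t$. The map $f$ grows at most linearly in $x$, and $J(u)$ converges for every control.

Fix an optimal pair $(x^0,u^0)$. Let $x_\xi$ be the trajectory of $u^0$ with $x_\xi(0)=\xi$. Put
$$A_\xi(t)\triangleq\frac{\partial x_\xi(t)}{\partial\xi},\qquad A\triangleq A_0,\qquad I_\xi(T)\triangleq\int_0^T g_x(t,x_\xi(t),u^0(t))A_\xi(t)\,dt .$$
Thus $I_\xi(T)$ is the gradient in $\xi$ of the payoff on $[0,T]$. The total payoff is
$$P(\xi)\triangleq\int_0^\infty g(t,x_\xi(t),u^0(t))\,dt .$$
For $\sigma>1$ write $D(t)\triangleq(1+t)^{-\sigma}$ and $\beta\triangleq\sigma-1$.

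**Condition (q).** There are a time $t_0\ge0$, a ball $Y\subset\mathbb R^{m-n}$ about $0$, and a $C^\infty$ local diffeomorphism $\Phi:\mathbb R^n\times Y\to\mathbb R^m$ with the following properties for $t\ge t_0$.

1. We have $x^0(t)=\Phi(\nu t,0)$, where the components of $\nu\in\mathbb R^n$ are rationally independent.
2. The substitution $x=\Phi(\theta,y)$ turns $\dot x=f(t,x,u^0(t))$ into
$$(\dot\theta,\dot y)=(\Omega(y),0)+R(t,\theta,y),\qquad |R|\le C|y|^M,$$
where $\Omega\in C^\infty$, $\Omega(0)=\nu$ and $M>2\max\{1,1/\beta\}$.
3. We have $g(t,\Phi(\theta,y),u^0(t))=D(t)G(\theta,y)$, where $G\in C^\infty$ is $2\pi$-periodic in each $\theta_i$.
4. For all small $\xi$, $|g(t,x_\xi(t),u^0(t))|\le CD(t)$.

The basic case is that of a control which is eventually constant and leaves an integrable system. Then $R=0$, and item 4 follows from the others. We shall sometimes add the twist condition.

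**Condition (t).** The vector $\nu$ and the columns of $\Omega'(0)$ span $\mathbb R^n$.

For Hamiltonian systems, (t) follows from either Kolmogorov or isoenergetic nondegeneracy.

## 2. Relations of the maximum principle

Let $\mathcal H(x,t,u,\lambda,\psi)\triangleq\psi f(t,x,u)+\lambda g(t,x,u)$. We call $(\lambda,\psi)$ a *multiplier* if, almost everywhere,
$$\dot\psi=-\mathcal H_x(x^0,t,u^0,\lambda,\psi),\qquad \lambda\ge0,\qquad\lambda+|\psi(0)|=1, \tag{2.1}$$
$$\mathcal H(x^0,t,u^0,\lambda,\psi)=\max_{u\in U(t)}\mathcal H(x^0,t,u,\lambda,\psi). \tag{2.2}$$
The solutions of the adjoint equation are given by
$$\psi(T)A(T)=\psi(0)-\lambda I_0(T). \tag{2.3}$$
Suppose that $I_0(T)$ has a finite limit $\Lambda$. Then exactly one solution of (2.1) satisfies $\liminf_{T\to\infty}|\psi(T)A(T)|=0$. It is given by the *Cauchy formula*
$$\lambda=\frac1{1+|\Lambda|},\qquad \psi(T)=\lambda\int_T^\infty g_x(t,x^0(t),u^0(t))A(t)\,dt\;A^{-1}(T). \tag{2.4}$$
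The question is whether this solution satisfies (2.2).

Needle variations were applied to this question in [4, 8]. We use them along a single sequence, and carry the perturbed state back to time zero as in [3].

**Proposition 1.** *Let $P$ be defined near $0$. Suppose that $s_j>0$, $s_j\to0$, $\tau_j\to\infty$, and that for every $r>0$*
$$\sup_{|\xi|\le rs_j}|P(\xi)-P(0)-I_0(\tau_j)\xi|=o(s_j). \tag{2.5}$$
*Then every limit point $(\lambda,\psi(0))$ of the sequence*
$$\frac{(1,I_0(\tau_j))}{1+|I_0(\tau_j)|} \tag{2.6}$$
*defines a multiplier by (2.3).*

*Proof.* Take a control $v$. Let $\Delta f$ and $\Delta g$ be the increments of $f$ and $g$ along $x^0$ when $u^0$ is replaced by $v$, and let $t>0$ be a Lebesgue point of both. Let $u_s$ equal $v$ on $[t-s,t]$ and $u^0$ elsewhere.

At time $t$ the trajectory of $u_s$ is at $x^0(t)+s\Delta f(t)+o(s)$. Afterwards it coincides with $x_{\xi_s}$, where $\xi_s=sA^{-1}(t)\Delta f(t)+o(s)$. Hence
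$$0\ge J(u_s)-J(u^0)=s\Delta g(t)+P(\xi_s)-P(0)-I_0(t)\xi_s+o(s).$$
Put $s=s_j$, apply (2.5), and divide by $s_j(1+|I_0(\tau_j)|)$. Along the chosen subsequence we obtain
$$\lambda\Delta g(t)+(\psi(0)-\lambda I_0(t))A^{-1}(t)\Delta f(t)\le0 .$$
Now let $v$ run through a countable family of controls whose values are dense in each $U(t)$ (a Castaing representation). This gives (2.2). $\square$

Under (q), put $F(\theta)\triangleq G(\theta,0)$ and
$$Q(h)\triangleq\int_0^\infty D(t)F((\nu+h)t)\,dt,\qquad S(T)\triangleq\int_0^T tD(t)\nabla F(\nu t)\,dt .$$
The next proposition reduces (2.5) to a statement about $Q$ and $S$.

**Proposition 2.** *Assume (q). There are a row $p_*$, a matrix $B$ with the same range as $\Omega'(0)$, and a map $h(\xi)=B\xi+O(|\xi|^2)$ such that*
$$P(\xi)-P(0)=Q(h(\xi))-Q(0)+p_*\xi+o(|\xi|)\qquad(\xi\to0),$$
$$I_0(T)=S(T)B+p_*+o(1)\qquad(T\to\infty).$$

*Proof.* Define small $\vartheta,\eta$ by $x_\xi(t_0)=\Phi(\vartheta+\Omega(\eta)t_0,\eta)$. The map $Z:\xi\mapsto(\vartheta,\eta)$ is a local diffeomorphism with Lipschitz derivative, and $Z(0)=0$. Set $h(\xi)=\Omega(\eta)-\nu$ and $B=h'(0)$.

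Let $(\theta(t),y(t))$ represent $x_\xi(t)$ for $t\ge t_0$. As long as $|y(t)-\eta|\le|\xi|$, item 2 of (q) gives
$$|y(t)-\eta|\le C|\xi|^Mt,\qquad |\theta(t)-\vartheta-(\nu+h)t|\le C|\xi|^M(1+t)^2 .$$
Since $M>2$, for small $\xi$ these bounds persist up to $t=|\xi|^{-M/2}$. For later times we use item 4. Thus, for all $t\ge t_0$,
$$\big|g(t,x_\xi(t),u^0(t))-D(t)G(\vartheta+(\nu+h)t,\eta)\big|\le CD(t)\min\{1,|\xi|^M(1+t)^2\}.$$
Choose $\alpha$ with $2/M<\alpha<\min\{1,\beta\}$. The minimum on the right is at most $|\xi|^{M\alpha/2}(1+t)^\alpha$, so the right side has integral $o(|\xi|)$.

Apply Taylor's formula to $G$ in $(\vartheta,\eta)$. For each $T\in[t_0,\infty]$, the payoff on $[0,T]$ equals
$$E(\xi)+\int_0^TD(t)F((\nu+h)t)\,dt+\Big(\int_0^TD(t)G'((\nu+h)t,0)\,dt\Big)Z(\xi)+o(|\xi|),$$
where $E\in C^1$ accounts for $[0,t_0]$ and does not depend on $T$. By dominated convergence, the integral in parentheses is continuous in $h$ and converges as $T\to\infty$. Put
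$$p_*=E'(0)+\Big(\int_0^\infty D(t)G'(\nu t,0)\,dt\Big)Z'(0).$$
The case $T=\infty$ gives the first formula. Differentiation at $\xi=0$ for finite $T$ gives the second. $\square$

## 3. Small divisors

In this section $\nu$ has rationally independent components and $F=\sum_kF_ke^{ik\theta}$ is of class $C^\infty$. Put
$$L(K,\delta)\triangleq\operatorname{span}\{k\in\mathbb Z^n:\ |k|\le K,\ |k\nu|\le\delta\}.$$
Let $d(\nu)$ be the least $d$ for which there is $\varepsilon>0$ such that $\dim L(\delta^{-\varepsilon},\delta)\le d$ for arbitrarily small $\delta$. It is the number of independent near-resonances that no choice of scales can avoid.

If $\nu$ is *Diophantine*, that is, $|k\nu|\ge c|k|^{-a}$ for some $a$ and all $k\ne0$, then $d(\nu)=0$. The following general bound comes from a determinant argument familiar in Diophantine approximation; compare [10, 11].

**Proposition 3.** $d(\nu)\le\max\{n-2,0\}$.

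*Proof.* Let $K\ge1$, and let $k\in L(K,\delta)$ be a nonzero integer vector. Expand it in a basis chosen among the generators of $L(K,\delta)$. The exterior product of the basis vectors has norm at least one, so by Cramer's rule the coefficients have modulus at most $|k|K^{n-1}$. Therefore
$$|k\nu|\le n|k|K^{n-1}\delta .$$
Take $\varepsilon=1/(2n)$ and put
$$L_j=L(2^{j\varepsilon},2^{-j}),\qquad L_j^+=L(2^{(j+1)\varepsilon},2^{-j})\supset L_j+L_{j+1}.$$
By the estimate, no nonzero integer vector lies in infinitely many $L_j^+$. In particular $\dim L_j^+\le n-1$ for large $j$, which settles $n=1$.

Let $n\ge2$, and suppose that $\dim L_j\ge n-1$ for all large $j$. Then $L_j=L_j^+=L_{j+1}$ for all large $j$. This common subspace contains a nonzero integer vector, a contradiction. $\square$

We measure the nearly resonant part of $F$ by
$$\mu(\delta)\triangleq\sum_{|k\nu|\le\delta}|k|\,|F_k| .$$

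**Proposition 4.** *Suppose that either $d(\nu)=0$, or $d(\nu)=1$ and for some $\beta\in(0,1)$*
$$\Big|\int_0^T\nabla F(\nu t)\,dt\Big|\le C(1+T)^\beta\qquad\text{for all }T\ge0. \tag{3.1}$$
*Then for every $N>0$ there are arbitrarily small $\delta$ with $\mu(\delta)\le\delta^N$.*

*Proof.* Take $\varepsilon$ from the definition of $d(\nu)$, and a small $\delta$ for which $L=L(\delta^{-\varepsilon},\delta)$ has dimension at most $d(\nu)$. Since $F$ is smooth, the tail
$$\chi(\delta)=\sum_{|k|>\delta^{-\varepsilon}}|k|\,|F_k|$$
decays faster than every power of $\delta$. If $L=\{0\}$, then $\mu(\delta)\le\chi(\delta)\le\delta^N$.

Otherwise $L\cap\mathbb Z^n=\mathbb Z\ell$, where $\gamma\triangleq|\ell\nu|\in(0,\delta]$. Put $a=(N+2+2\varepsilon)/(1-\beta)$ and consider two cases.

Let $\gamma>\delta^a$. Then $|k\nu|>\delta^a$ whenever $0<|k|\le\delta^{-\varepsilon}$. Hence $\mu(\delta^a)\le\chi(\delta)\le(\delta^a)^N$, and the number $\delta^a$ has the required property.

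Let $\gamma\le\delta^a$. Write
$$F=F_0+\varphi(\ell\theta)+F^{(1)}+F^{(2)},\qquad \varphi(z)=\sum_{0<|j\ell|\le\delta^{-\varepsilon}}F_{j\ell}e^{ijz},$$
where $F^{(2)}$ consists of all harmonics with $|k|>\delta^{-\varepsilon}$. Every harmonic of $F^{(1)}$ has $|k\nu|>\delta$.

Integrate the gradients along $\theta=\nu t$ over $[0,T]$. The contribution of $F^{(1)}$ is at most $C/\delta$, and that of $F^{(2)}$ is at most $T\chi(\delta)$. The contribution of $\varphi$ is exactly
$$\frac{\varphi(\ell\nu T)-\varphi(0)}{\ell\nu}\,\ell .$$
As $T$ runs through $[0,2\pi/\gamma]$, the argument of $\varphi$ covers a full period. So (3.1) gives
$$\max|\varphi-\varphi(0)|\le C\big(\gamma^{1-\beta}+\gamma/\delta+\chi(\delta)\big)\le C\delta^{N+1+2\varepsilon}.$$
Each Fourier coefficient of $\varphi$ obeys the same bound. There are at most $2\delta^{-\varepsilon}$ of them, and $|j\ell|\le\delta^{-\varepsilon}$ for each. Hence $\mu(\delta)\le C\delta^{N+1}+\chi(\delta)\le\delta^N$. $\square$

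The function $tD(t)$ decreases to zero for $t\ge1/\beta$. Integration by parts therefore gives
$$\Big|\int_\tau^T tD(t)e^{ivt}\,dt\Big|\le\frac{2\tau^{-\beta}}{|v|}\qquad(T\ge\tau\ge1/\beta,\ v\neq0). \tag{3.2}$$

**Proposition 5.** *Let $\sigma\ge2$, or let $1<\sigma<2$ and the conclusion of Proposition 4 hold. Then there are positive $s_j\to0$ and $\tau_j\to\infty$ such that $s_j|S(\tau_j)|\to0$ and, for every $r>0$,*
$$\sup_{|h|\le rs_j}|Q(h)-Q(0)-S(\tau_j)h|=o(s_j). \tag{3.3}$$

*Proof.* We may assume $F_0=0$.

*The case $1<\sigma<2$.* Let $\delta\to0$ along a sequence with $\mu(\delta)\le\delta^{7/\beta}$, and put
$$\tau=\delta^{-2/\beta},\qquad s=\tau^{-3}=\delta^{6/\beta}.$$
Then $s|S(\tau)|\le Cs\tau\to0$. Split $F=F^\flat+F^\sharp$, where $F^\flat$ consists of the harmonics with $|k|\le1/\delta$ and $|k\nu|>\delta$. Split $Q$ and $S$ in the same way.

We have $\|F^\sharp\|_{C^1}\le C\delta^{7/\beta}$. Hence $Q^\sharp=o(s)$ uniformly, and $|S^\sharp(\tau)|\le C\tau\delta^{7/\beta}\to0$.

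For $|h|\le rs$ and small $\delta$, every harmonic of $F^\flat$ satisfies $|k(\nu+h)|\ge\delta/2$. By (3.2), $Q^\flat$ can be differentiated under the integral sign on this ball. Splitting the integral at $\tau$, we get
$$|\nabla Q^\flat(h)-S^\flat(\tau)|\le C\big(rs\tau^2+\tau^{-\beta}/\delta\big)=C(r/\tau+\delta)\to0 .$$
This proves (3.3).

*The case $\sigma\ge2$.* Take any $\tau\to\infty$ and $s=1/\tau$. Here $S(\tau)=O(\ln\tau)$, so $s|S(\tau)|\to0$. If $\sigma>2$, then $tD(t)$ is integrable, so $Q\in C^1$ and $S(\tau)\to\nabla Q(0)$.

If $\sigma=2$, write $h=sz$ with $|z|\le r$, and substitute $t=a/s$:
$$\frac{Q(h)-Q(0)-S(\tau)h}{s}=\sum_{k\ne0}F_k\int_0^\infty e^{ik\nu a/s}\,\frac{e^{ikza}-1-ikza\,\mathbf 1_{a\le1}}{(s+a)^2}\,da .$$
The fraction under the integral has modulus at most $C|k|^2\min\{1,a^{-2}\}$. For fixed $k$, these fractions, with $0\le s\le1$ and $|z|\le r$, form a compact subset of $L^1(0,\infty)$. By the Riemann–Lebesgue lemma each integral tends to zero uniformly in $z$. Since $\sum|k|^2|F_k|<\infty$, so does the sum. $\square$

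## 4. The Cauchy formula for the adjoint variable

**Theorem 1.** *Assume (u), (fg), (q) and one of the following:*

*(a) $\sigma\ge2$;*

*(b) $d(\nu)=0$, which always holds for $n\le2$;*

*(c) $d(\nu)\le1$, which always holds for $n\le3$; in addition, (t) holds and $I_0$ is bounded.*

*Then there are $\tau_j\to\infty$ such that every limit point of (2.6) defines a multiplier. In particular, if $I_0(T)$ has a finite limit, then the Cauchy formula (2.4) gives a multiplier, and it is the only multiplier with $\psi(T)A(T)\to0$.*

*Proof.* The assertions about $n$ follow from Proposition 3.

We first check (3.1) in case (c) with $\sigma<2$. By Proposition 2, $S(T)B$ is bounded. The function $1/(tD(t))$ is eventually increasing and is asymptotic to $t^\beta$. Integration by parts gives
$$\Big|\int_0^T\nabla F(\nu t)B\,dt\Big|\le C(1+T)^\beta .$$
Also $\int_0^T\nabla F(\nu t)\nu\,dt=F(\nu T)-F(0)$ is bounded. Together with (t), these two facts give (3.1).

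By Proposition 4, the hypothesis of Proposition 5 now holds in all three cases. Take $s_j,\tau_j$ from it. For $|\xi|\le rs_j$, Proposition 2 and (3.3) yield
$$P(\xi)-P(0)-I_0(\tau_j)\xi=S(\tau_j)\big(h(\xi)-B\xi\big)+o(s_j)=O\big(|S(\tau_j)|s_j^2\big)+o(s_j)=o(s_j).$$
It remains to apply Proposition 1. Uniqueness follows from (2.3). $\square$

**Corollary 1.** *Assume (u), (fg), (q), and let $\nu$ be Diophantine. Then, for every $n$ and every $\sigma>1$, the integral in (2.4) converges and (2.4) gives a multiplier.*

*Proof.* We have $d(\nu)=0$ and $\sum_{k\ne0}|k||F_k|/|k\nu|<\infty$. By (3.2), $S(T)$ converges, and hence so does $I_0(T)$. $\square$

**Remark 1.** Corollary 1 covers KAM tori of nonintegrable systems. Suppose that for $t\ge t_0$:

- $f(t,\cdot,u^0(t))$ is the vector field of a time-independent $C^\infty$ Hamiltonian;
- $g(t,x,u^0(t))=D(t)g_0(x)$, where $g_0\in C^\infty$ is bounded;
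- $x^0(t)$ lies on an invariant $C^\infty$ Lagrangian torus, on which the flow is $C^\infty$-conjugate to a Diophantine linear flow.

By the Birkhoff normal form theorem (see, for example, [12]), for every $M$ there are smooth symplectic coordinates near the torus in which the Hamiltonian equals $\mathcal N(y)+O(|y|^{M+1})$. Thus (q) holds.

### Four frequencies

Consider $n$ free rotors, to which a thrust in a fixed direction $b$ can be applied during the first unit of time:
$$\begin{gathered}\dot\theta=\nu+y,\quad \dot y=ub,\quad\theta(0)=y(0)=0,\qquad U(t)=\begin{cases}[0,s_*],&t\le1,\\ \{0\},&t>1,\end{cases}\\ J(u)=\int_0^\infty D(t)\big(F(\theta)+\kappa u\big)\,dt\to\max .\end{gathered}\tag{4.1}$$
If $F$ is smooth and periodic and $\nu$ has rationally independent components, then (u), (fg), (q) and (t) hold for $u^0=0$, with $R=0$.

**Theorem 2.** *Let $n\ge4$ and $1<\sigma<2$. There are a vector $\nu$ with rationally independent components, a real entire periodic function $F$, and $b,\kappa,s_*$ such that, in problem (4.1):*

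1. *$u^0=0$ is the unique optimal control;*
2. *$I_0(T)$ has a finite limit;*
3. *the pair (2.4) violates (2.2) at every $t\in[0,1]$.*

*In particular, no multiplier satisfies $\liminf_{T\to\infty}|\psi(T)A(T)|=0$.*

The frequencies will be interlaced lacunary series. This device is known from Khintchine's singular systems [10] and from Yoccoz's counterexample to the Denjoy–Koksma inequality on the two-torus [13].

*Proof.* It suffices to treat $n=4$. For larger $n$, add rationally independent frequencies and let $F$ be independent of the new angles.

*Step 1. The frequencies.* Let $N_1=2$ and $N_{l+1}=2^{N_l^3}$. Put
$$\nu_i=\sum_{l\equiv i\ (\mathrm{mod}\ 3)}\frac1{N_l}\quad(i=1,2,3),\qquad\nu_4=1,\qquad b=(1,1,1,0)^{\top}.$$
An integer relation among the $\nu_i$ has the form $a_0+\sum_{j\ge1}a_j/N_j=0$, where $(a_j)_{j\ge1}$ is a 3-periodic sequence of integers. The numbers $N_l\sum_{j>l}a_j/N_j$ are then integers tending to zero, so they vanish for large $l$. Hence all the $a_j$ vanish, and the $\nu_i$ are rationally independent.

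For $l\equiv i\pmod 3$, let $k_l$ be the integer vector with $i$th component $N_l$, fourth component $-\sum_{j\le l,\ j\equiv i}N_l/N_j$, and zeros elsewhere. Put $\varepsilon_l=\sum_{j\ge1}1/N_{l+3j}$. Then
$$|k_l|\le2N_l,\qquad k_lb=N_l,\qquad \delta_l\triangleq k_l\nu=N_l\varepsilon_l,\qquad \frac1{N_{l+3}}\le\varepsilon_l\le\frac2{N_{l+3}} .$$
In particular, for each fixed $N$,
$$\delta_{l+1}=o(\varepsilon_l^N)\qquad(l\to\infty). \tag{4.2}$$

*Step 2. The utility and its Cauchy integral.* Let $\alpha_l=2^{-N_{l+1}^2}$ and
$$F(\theta)=-\sum_{l\ge1}\alpha_l\operatorname{Re}\Big[e^{ik_l\theta}\big(1-e^{ik_{l+1}\theta}\big)^2\Big].$$
The $l$th term has degree $O(N_{l+1})$, so $F$ is entire.

At $\theta=\nu t$, the gradient of the $l$th bracket is a combination of the two functions
$$(1-e^{i\delta_{l+1}t})e^{ivt},\qquad v\in\{\delta_l,\ \delta_l+\delta_{l+1}\},$$
with coefficients $O(N_{l+1})$. Split the integral at $\tau=\delta_l^{-1/\beta}$ and use (3.2) and (4.2). For large $l$ and all $T$,
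$$\Big|\int_0^TtD(t)(1-e^{i\delta_{l+1}t})e^{ivt}\,dt\Big|\le\delta_{l+1}\tau^2+\frac{4\tau^{-\beta}}{\delta_l}\le5 .$$
For every $l$ these integrals converge as $T\to\infty$, and $\sum\alpha_lN_{l+1}<\infty$. Therefore $S(T)$ converges, and so does
$$I_0(T)=\Big(\int_0^TD(t)\nabla F(\nu t)\,dt,\ S(T)\Big).$$

*Step 3. A loss at every scale.* We show that
$$\lim_{s\downarrow0}\frac{Q(sb)-Q(0)}s=-\infty . \tag{4.3}$$
Turning the path of integration onto the imaginary axis gives, for $v>0$,
$$\int_0^\infty D(t)\cos vt\,dt=\int_0^\infty e^{-av}w(a)\,da,\qquad w(a)=\frac{\sin(\sigma\arctan a)}{(1+a^2)^{\sigma/2}} .$$
Since $1<\sigma<2$, we have $0\le w\le1$, and $w(a)\ge ca^{-\sigma}$ for $a\ge1$. Put $v_l=k_l(\nu+sb)=\delta_l+N_ls$. For $s\ge0$,
$$Q(sb)=-\sum_l\alpha_lq_l(s),\qquad q_l(s)=\int_0^\infty e^{-av_l}\big(1-e^{-av_{l+1}}\big)^2w(a)\,da .$$
The squared factor increases with $s$, and $e^{-aN_ls}\ge1-aN_ls$. By (4.2) it follows that
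$$q_l(s)-q_l(0)\ge-N_ls\,\delta_{l+1}^2\int_0^\infty a^3e^{-a\delta_l}\,da\ge-Cs, \tag{4.4}$$
with $C$ independent of $l$ and $s$.

Now let $s\in[\varepsilon_l,\varepsilon_{l-1}]$ with $l$ large. Then
$$q_l(0)\le2\delta_{l+1}^2\delta_l^{-3}\le s,\qquad s\le v_l\le2N_ls\le\min\{1,v_{l+1}\}.$$
Restricting the integral to $a\in[1/v_l,2/v_l]$, we get $q_l(s)\ge cv_l^\beta\ge cs^\beta$. Use this for the $l$th term and (4.4) for all the others. Since $s\le2/N_{l+2}$,
$$\frac{Q(sb)-Q(0)}s\le C-c\,\alpha_ls^{\beta-1}\le C-c\,2^{(1-\beta)(N_{l+1}^3-1)-N_{l+1}^2}.$$
The intervals $[\varepsilon_l,\varepsilon_{l-1}]$ cover all small $s>0$, so (4.3) follows.

*Step 4. The control problem.* The pair (2.4), with $\psi=(\psi_\theta,\psi_y)$, does not depend on $\kappa$ or $s_*$. Choose $\kappa>0$ so large that
$$\psi_y(t)b+\lambda\kappa D(t)>0\qquad\text{for }t\in[0,1].$$
This expression is the coefficient of $u$ in $\mathcal H$, so $u^0=0$ violates (2.2) on $[0,1]$.

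For any control put $s=\int_0^1u\,dt\in[0,s_*]$. Then $|\theta(t)-(\nu+sb)t|\le|b|s$ for all $t$. Since $F$ is Lipschitz on $\mathbb R^n$,
$$J(u)-J(0)\le Q(sb)-Q(0)+(C+\kappa)s .$$
By (4.3) we can choose $s_*>0$ so that the right side is negative for $0<s\le s_*$. Then $u^0=0$ is the unique optimal control. $\square$

Theorems 1 and 2 together give the answer to our question.

**Corollary 2.** *Fix $n\ge1$ and $\sigma>1$. The implication "if $I_0(T)$ has a finite limit, then (2.4) is a multiplier" holds for all optimal pairs of all problems satisfying (u), (fg), (q), (t) if and only if $n\le3$ or $\sigma\ge2$.*

**Remark 2.** Rational independence cannot be omitted. In (4.1) take $n=1$, $\nu=0$, $b=1$, $F=\cos\theta$ and $1<\sigma<2$. Then $I_0\equiv0$, while $Q(s)-Q(0)\le-cs^\beta$ for small $s>0$. Step 4 applies unchanged.

### Comparison with known conditions

The earlier conditions for formula (2.4) are of three kinds.

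- Those of [2, 4] force the integral to converge absolutely.
- Those of [3, §5], [6, Theorem 2] and [7, Corollary 4.7] force $I_\xi(\cdot)$ to be bounded for every small $\xi$.
- That of [8, Assumption 1] bounds the difference quotients of the payoff from below.

The general result [5, Theorem 2] needs none of these, but it gives $\psi(0)=\lim\lambda_jI_{\xi_j}(\tau_j)$ with unknown $\xi_j\to0$. Under the hypotheses of Theorem 1 one may take $\xi_j=0$. This is the form obtained by Seierstad [14] under growth assumptions. The following examples show that Theorem 1 applies beyond all three kinds of condition.

**Example 1.** Let $n\ge2$ and $1<\sigma\le2$, and let $F$ be real analytic with all $F_k\ne0$. In (4.1) take instead $\dot y=u\in\mathbb R^n$, with $|u|\le1$ on $[0,1]$ and $u=0$ afterwards, and the utility $F(\theta)-\kappa|u|$.

The transform $\hat D(v)=\int_0^\infty D(t)e^{ivt}dt$ is bounded, and $|\hat D'(v)|\le C/|v|$. Hence $|\hat D(v+v')-\hat D(v)|\le C|v'|/|v|$, and
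$$|Q(h)-Q(0)|\le C|h|\sum_{k\ne0}\frac{|k||F_k|}{|k\nu|}.$$
The sum is finite for Diophantine $\nu$, hence for almost every $\nu$. For each such $\nu$, the estimate of Step 4 shows that $u^0=0$ is optimal once $\kappa$ is large. Corollary 1 then gives the Cauchy formula.

By equidistribution, $|\nabla F(\nu t)|$ has positive mean, so the integral does not converge absolutely. Next let $\xi=(\vartheta,y)$ with $\nu+y\in\mathbb Q^n$. The function $t\mapsto\nabla F(\vartheta+(\nu+y)t)$ is periodic. Its mean is the gradient of the nonconstant analytic function $\sum_{k(\nu+y)=0}F_ke^{ik\vartheta}$, and so is nonzero for a dense set of $\vartheta$. Since $\int_0^\infty tD(t)\,dt=\infty$, the function $I_\xi$ is unbounded for a dense set of $\xi$.

**Example 2.** In the proof of Theorem 2, keep only the terms of $F$ with $l\equiv1\pmod3$. They do not involve $\theta_3$, so deleting the third rotor leaves a problem with three frequencies. By Step 2, $I_0(T)$ converges. By (4.4), $u^0=0$ is optimal when $\kappa$ is sufficiently negative. Theorem 1 therefore gives the Cauchy formula. However, Step 3 applied to the remaining indices shows that
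$$\liminf_{s\downarrow0}\frac{P(0,sb)-P(0,0)}{s}=-\infty .$$
So the formula holds here although the payoff is not differentiable at the initial state and its difference quotients are unbounded below.
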